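# How Much Can Depth Help in the Kernel Regime? One Skip Connection Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Wang, Tao and Zhao showed that the neural tangent kernel (NTK) of a deep ReLU feedforward network degenerates, while that of a suitably scaled residual network converges to the kernel of a one-layer network. Neither limit gains anything from depth. This paper determines how much can be gained when the same blocks are joined by arbitrary skip connections. We consider noisy regression of $s$-smooth functions on $\mathbb S^d$, with $d\ge2$, $s\ge(d+1)/2$ and a bounded input density. Over all networks of depth at most $L$, the best risk of ridge regression or early-stopped gradient flow with $n$ samples is, up to logarithmic factors,

$$\min\big\{n^{-\frac{d+1}{2d+1}},\ (nL)^{-1/2}\big\}+n^{-\frac{2s}{2s+d}}.$$

Depth therefore improves the exponent of the learning rate, although it never does so for the scaled residual networks. The optimum is attained by a feedforward network modified at a single layer, which receives a bias and a weak skip connection from the input. The lower bound rests on an eigenvalue inequality that holds for every wiring.

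## 1 Introduction

Skip connections [3] make it possible to train very deep networks, and such networks often generalize better than shallow ones. Huang, Wang, Tao and Zhao [1] studied this through the neural tangent kernel [2]. For feedforward networks (FFNets), they proved that the normalized NTK tends to $1/4$ off the diagonal as the depth $L$ grows, so the limit cannot learn. For residual networks (ResNets) with branches scaled by $1/L$, they proved convergence to the one-layer NTK. As they point out, this explains why depth does no harm in a ResNet, but not why it should help.

One line of work extends these limits to other scalings [4, 5, 6, 7]. Scaling by $L^{-\gamma}$ with $1/2<\gamma\le1$ again gives the one-layer kernel [6] and its learning rates [7], while constant scaling gives the degenerate kernel. Another line studies spectra. At each fixed depth, the nonzero eigenvalues of the ReLU NTK on $\mathbb S^d$ decay like $k^{-d-1}$ in the frequency $k$, for FFNets [8, 9, 10] and for ResNets [6]. This is often summarized as "deep equals shallow" [8]. These results concern particular wirings, and the spectral asymptotics hold at fixed $L$.

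We ask what the best wiring of depth $L$ can achieve. We keep the blocks and the training convention of [1], and allow any number of blocks with any weighted skip connections between them. We prove three results.

1. **A lower bound for every wiring.** At frequency $k$ or $k+1$, the NTK has an eigenvalue of relative size at least $k^{-d}/(k+L)$, up to logarithms (Theorem 1).
2. **An example attaining it.** An FFNet with one skip connection keeps the shallow eigenvalues up to a chosen frequency and suppresses the later ones as far as this bound allows (Theorem 2). Its limiting NTK is a nonconstant analytic function off the diagonal (Proposition 1).
3. **The optimal learning rate at each depth** (Theorems 3 and 4). Depth is of no use below $n^{1/(2d+1)}$. Beyond that point the risk falls like $(nL)^{-1/2}$. For $s>(d+1)/2$, depth $n^{(2s-d)/(2s+d)}$ is necessary and sufficient for the minimax rate, up to logarithms.

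The example exploits the degeneracy found in [1]. The output of a deep FFNet behaves like a constant plus white noise. Adding this noise to a fresh copy of the input smooths the kinks of all later ReLUs.

Our work is closest to [1, 6, 8], and several other papers are related. Zhu et al. [11] bound the smallest eigenvalue of the NTK Gram matrix over a family of skip connections. Buchanan, Gilboa and Wright [12] show that depth helps to fit curves by making the kernel sharper, whereas our gain comes from making it smoother. Feng and Kolter [13] obtain a nondegenerate deep limit by injecting the input at every layer. Haas et al. [14] and Simon et al. [15] design NTKs by changing the activation, and [14] obtains a smooth kernel plus a spike in this way. Our proofs read compositional kernels as branching processes, an idea we take from Liang and Tran-Bach [16].

**Notations.** We fix $d\ge2$. The uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$ is $\nu$, and $\rho=x^\top\tilde x$. The ReLU is $\sigma_0$, and $\|\cdot\|_P$ is the $L^2(P)$ norm. Positive constants $c,C$ may change between lines. They depend only on $d$ and on the parameters $s,B,a$ of Section 4. The symbol $\asymp$ means equality up to such constants. The symbol $\succeq$ is the coefficientwise order for power series and the semidefinite order for operators.

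## 2 Background

**Networks with Skip Connections.** A network has $N$ blocks of width $m$ and fixed real coefficients $\alpha_{\ell j}$, not all zero for any $\ell$. It computes

$$u_{-1}=\frac{b}{\sqrt m},\quad u_0=\frac{Ax}{\sqrt m},\quad z_\ell=\sum_{j=-1}^{\ell-1}\alpha_{\ell j}u_j,\quad u_\ell=\sqrt{\tfrac1m}\,V_\ell\,\sigma_0\Big(\sqrt{\tfrac2m}\,W_\ell z_\ell\Big),\quad f=v^\top z_{N+1}.$$

The entries of $A,b,v,W_\ell,V_\ell$ are independent standard Gaussians. The bias $b$ is frozen, and so are $A$ and $v$, as in [1]. All $W_\ell$ are trained. The $V_\ell$ are either all trained ($\tau=1$) or all frozen ($\tau=0$), and our results hold for each choice.

The *depth* is the largest number of blocks in a chain $\ell_1>\dots>\ell_r$ with every $\alpha_{\ell_i\ell_{i+1}}\ne0$. The number $N$ is unrestricted.

By positive homogeneity, we can rescale the $z_\ell$ one after another so that the weights $w_{\ell j}=\alpha_{\ell j}^2$ satisfy $\sum_jw_{\ell j}=1$. This only multiplies $f$ by a constant, and we assume it from now on.

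**Neural Tangent Kernels.** The dual activation of the normalized ReLU and its derivative are [17, 18]

$$\hat\sigma(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi},\qquad \hat\sigma'(\rho)=\frac12+\frac{\arcsin\rho}{\pi}.$$

As in [1], the width goes to infinity first. The standard rules [1, 19] give the following recursion, which we take as the definition of the NTK $\Omega=\Theta_{N+1}$:

$$K_\ell=w_{\ell,-1}+w_{\ell0}\rho+\sum_{j=1}^{\ell-1}w_{\ell j}\hat\sigma(K_j),\qquad \Theta_\ell=\sum_{j=1}^{\ell-1}w_{\ell j}\big[\tau\hat\sigma(K_j)+(K_j+\Theta_j)\hat\sigma'(K_j)\big].\tag{1}$$

The choice $z_\ell=u_{\ell-1}$ with $\tau=0$ gives the FFNet kernel of [1]. Before rescaling, $z_\ell=u_0+L^{-\gamma}(u_1+\dots+u_{\ell-1})$ with $N=L$ and $\tau=1$ is their ResNet. We call it a *scaled ResNet* when $\gamma\ge1/2$.

The normalized NTK is $\overline\Omega=\Omega/\Omega(1)$. We measure the nonconstant part of $\Omega$ by

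$$M=\Omega(1)-\Omega(0).$$

**Eigenvalues.** The NTK is a power series $\sum_ja_j\rho^j$ with $a_j\ge0$. Its integral operator on $L^2(\nu)$ acts as a scalar $\mu_l$ on the spherical harmonics of degree $l$. These form a space of dimension $D_l\asymp(1+l)^{d-1}$.

By the Funk–Hecke formula (see [20]), $\mu_l=\sum_ja_j\chi_l(j)$, where $\chi_l(j)=0$ unless $l\le j$ and $l\equiv j\pmod 2$. For such $l$ and $j$,

$$\chi_0(j)=\mathbb E\rho^j,\qquad\chi_1(j)=\mathbb E\rho^{j+1},\qquad\chi_{l+2}(j)=\frac{j-l}{j+l+d+1}\,\chi_l(j),$$

with expectations under $\nu\otimes\nu$. For even $j\ge2$ we have $\mathbb E\rho^j\asymp j^{-d/2}$. Reaching a degree $l\le\sqrt j$ takes at most $\sqrt j/2$ of the displayed ratios, each at least $e^{-C/\sqrt j}$. Hence

$$\mu_{l+2}\le\mu_l,\qquad\text{and}\qquad\chi_l(j)\ge cj^{-d/2}\ \text{ if } j\ge\max(l^2,1),\ j\equiv l \pmod 2.\tag{2}$$

## 3 Neural Tangent Kernels of Networks with Skip Connections

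### 3.1 Arbitrary Wirings

Our first theorem limits how far any wiring can suppress high frequencies.

**Theorem 1.** *For every network of depth at most $L$ and every integer $k\ge1$,*

$$\max(\mu_k,\mu_{k+1})\ \ge\ \frac{c\,M}{k^d\,(k+L)\,\log^{3d/2+1}(eL)}.$$

*For scaled ResNets of any depth, $\max(\mu_k,\mu_{k+1})\ge cMk^{-d-1}$.*

Two consecutive frequencies are needed, because the one-layer NTK has $\mu_k=0$ for odd $k\ge3$.

*Proof Sketch.* Each $K_\ell$ is the generating function of the number $Z$ of particles that reach the input in a branching process on the wiring. Frequency $k$ corresponds to $Z\approx J=k^2$. We show that, given $Z>J$, the count stays near $J$ with probability at least of order $\sqrt J/(\sqrt J+L)$. We express this as a convex inequality that nearly survives each ReLU. Convexity makes it survive every skip connection exactly. Appendix A gives the full proof.

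### 3.2 One Skip Connection

Fix integers $H,k\ge1$. The *one-skip network* has $L=4H$ blocks. It has $z_\ell=u_{\ell-1}$ for every $\ell\ne H+1$, and

$$z_{H+1}=\frac1{2k}\,u_H+\frac1{2H}\,u_0+\sqrt{1-\frac1{4k^2}-\frac1{4H^2}}\;u_{-1}.\tag{3}$$

Every path from the input to the output crosses at least $3L/4$ ReLUs. Nevertheless, the kernel does not degenerate.

**Proposition 1.** *Fix $k$ and $x\ne\tilde x$, and let $r=\frac12\sqrt{\|x-\tilde x\|^2/\pi^2+9/k^2}$. The one-skip network satisfies*

$$\lim_{H\to\infty}\overline\Omega(x,\tilde x)=\frac{12k^2\sum_{i=0}^3(1+r)^{-i}+(1+r)^{-3}}{48k^2+4}.$$

The right-hand side is analytic in $(x,\tilde x)$, even across the diagonal. The term $9/k^2$ comes from the degenerate first $H$ layers. It removes the cusp responsible for the decay $k^{-d-1}$. The next theorem is a nonasymptotic form of this effect.

**Theorem 2.** *For all $H,k\ge1$, the eigenvalues $\bar\mu_l$ of the normalized NTK of the one-skip network satisfy*

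$$\bar\mu_l\ge c(1+l)^{-d-1}\quad(0\le l\le k),\qquad\qquad\sum_{l>k_1}D_l\,\bar\mu_l^2\le\frac{C\log(eL)}{k^d(k+L)^2},$$

*where $k_1=\lceil Ck\log(k+L)\rceil$.*

By (2), the eigenvalues at frequencies $2k_1$ and $2k_1+1$ are at most $C\sqrt{\log(eL)}\,k^{-d}/(k+L)$. Also $M/\Omega(1)\ge\bar\mu_1\ge c$. Thus Theorem 1 is sharp up to logarithms. Appendix B proves Theorem 2 and Proposition 1.

## 4 Deep vs. Shallow Networks

We observe $y_i=f_*(x_i)+\varepsilon_i$ for $i\le n$, where the $x_i\sim P$ and $\varepsilon_i\sim\mathcal N(0,1)$ are independent. Let $\widetilde\Omega$ be the Gram matrix and $\Omega(x,X)=(\Omega(x,x_i))_{i\le n}$. We study the estimators

$$\hat f(x)=\tfrac1n\,\Omega(x,X)\,g(\widetilde\Omega/n)\,y,\qquad\text{with risk}\qquad\mathcal R=\mathbb E\|\hat f-f_*\|_P^2.$$

A filter $g$ is *admissible* if, for some $\lambda\ge0$,

$$\frac1{u+\lambda}\le g(u)\le\frac1{\max(u,\lambda)}\qquad(u>0).\tag{4}$$

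The value $g(0)$ is irrelevant, since $\Omega(x,X)^\top$ lies in the range of $\widetilde\Omega$. Condition (4) covers ridge regression, which is the method used in [1], and minimum-norm interpolation. It also covers gradient flow started at the zero function and stopped at time $1/\lambda$, for which $g(u)=(1-e^{-u/\lambda})/u$.

### 4.1 The Optimal Rate at Depth $L$

Let $\|f\|_{H^s}^2=\sum_l(1+l)^{2s}\|\Pi_lf\|_\nu^2$, where $\Pi_l$ projects onto the harmonics of degree $l$. Define

$$\mathcal R^*(n,L)=\inf_{\substack{\text{depth}\le L\\ g\text{ admissible}}}\ \ \sup_{P\le B\nu,\ \|f_*\|_{H^s}\le1}\mathcal R,\qquad\quad\epsilon(n,L)=\min\big\{n^{-\frac{d+1}{2d+1}},(nL)^{-1/2}\big\}.$$

**Theorem 3.** *Let $s\ge(d+1)/2$ and $B\ge2$. For all $n\ge C$ and all $L\ge4$,*

$$\frac{c}{(\log n)^{3d/2+1}}\ \le\ \frac{\mathcal R^*(n,L)}{\epsilon(n,L)+n^{-2s/(2s+d)}}\ \le\ C(\log n)^d.$$

*A one-skip network attains the upper bound, both with ridge regression and with early stopping.*

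For example, take $d=2$ and $s=9$. Every network of bounded depth has worst-case risk at least of order $n^{-3/5}$. A one-skip network of depth $n^{4/5}$ reaches the minimax rate $n^{-9/10}$ up to logarithms, and no wiring of polynomially smaller depth does.

### 4.2 Lower Bounds for a Single Target

The depth-dependent lower bound needs only one infinitely smooth target. Let $f_\star(x)=c_se^{-1/x^{(1)}}$ when the first coordinate $x^{(1)}$ is positive, and $f_\star(x)=0$ otherwise. Here $c_s\in(0,1]$ is chosen so that $\|f_\star\|_{H^s}\le1$.

**Theorem 4.** *Fix $a\in(0,1)$, and let $f_*=f_\star$ and $n\ge C$. The following bounds hold for all admissible filters simultaneously.*

*(a) For each $1\le L\le n^a$ there is $P\le2\nu$ under which every network of depth at most $L$ has $\mathcal R\ge c\,\epsilon(n,L)/\log^{3d/2+1}(eL)$.*

*(b) There is $P\le2\nu$ under which every scaled ResNet, of any depth, has $\mathcal R\ge cn^{-(d+1)/(2d+1)}$.*

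*(c) There is a distribution $P$, with atoms, under which every network, of any depth, has $\mathcal R\ge cn^{-(d+1)/(2d+1)}$.*

The distribution is chosen first, so the bounds persist if the wiring and the filter are tuned with knowledge of $P$ and $f_\star$. Part (b) separates the ResNets of [1] from the one-skip network by a power of $n$ when $s>(d+1)/2$. Part (c) shows that the density bound in Theorem 3 cannot be dropped.

*Proof Sketch.* We give mass of order $p$ to the hemisphere on which $f_\star\ne0$. If $\lambda\gg pM$, the estimator is nearly constant on average, and its squared bias is at least of order $p$. Otherwise it fits noise along every eigenfunction whose eigenvalue exceeds a constant times $pM$. Theorem 1 counts these eigenfunctions. Appendix C proves Theorems 3 and 4.

## 5 Discussion

The two limits in [1] do not exhaust the behavior of deep ReLU kernels. The same blocks can be wired so that depth improves the learning rate, and one skip connection does this as well as any wiring.

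The gain is a worst-case gain over bounded densities, which may be very small on part of the sphere. If $P$ is exactly uniform, Sobolev smoothness is a source condition for the NTK of a fixed-depth FFNet with at least two hidden layers. Early stopping is then already minimax optimal [22].

Our analysis concerns infinite width, a common learning rate for the trained layers, and skip connections taken after the matrices $V_\ell$, as in [1]. It does not cover layerwise learning rates, normalization layers or other activations. We have not determined the exact logarithmic factors.

## A Proof of Theorem 1

### A.1 Notation and Main Idea

Both $\hat\sigma$ and $\hat\sigma'$ are probability generating functions (pgfs). By the series of $\arcsin$ and Stirling's formula, a variable $\xi$ with pgf $\phi\in\{\hat\sigma,\hat\sigma'\}$ satisfies

$$\mathbb P(i\le\xi\le2i)\asymp\mathbb P(\xi\ge i)\asymp i^{-\beta}\qquad(i\ge1),\tag{5}$$

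where $\beta=3/2$ for $\hat\sigma$ and $\beta=1/2$ for $\hat\sigma'$. Since $\hat\sigma'(1)=1$, each $K_\ell$ is a pgf with mean at most $1$.

For $u\in[0,1]$ put $\psi(u)=1-\hat\sigma(1-u)$, so that $\psi'(u)=1-\arccos(1-u)/\pi$. With $\eta=\sqrt{2u}/\pi$,

$$\tfrac u2\le\psi(u)\le u,\qquad\eta\le1-\psi'(u)\le\sqrt{u/2},\tag{6}$$

$$\psi'(u)=1-\eta+O(\eta^3),\qquad\psi(u)/u=1-\tfrac23\eta+O(\eta^3).\tag{7}$$

Fix an integer $J\ge4$ and a real $\Lambda\ge1$. For $F=\sum_jf_j\rho^j$, define the linear functionals

$$q(F)=\sum_{j>J}f_j,\qquad t(F)=\sum_{j\le J}\frac jJf_j,\qquad\Phi(F)=\sum_{j>J}e^{-j/(\Lambda J)}f_j.$$

A pgf with mean at most $1$ has $q+t\le1/J$. Our goal is a lower bound on $\Phi(\Omega)$, which measures the coefficients above $J$ but not far above.

### A.2 Lemmas

**Lemma 1.** *Let $K$ be a pgf with mean at most $1$, and write $q=q(K)$ and $t=t(K)$. Let $Z_1,Z_2,\dots$ have pgf $K$ and let $\xi$ have pgf $\phi\in\{\hat\sigma,\hat\sigma'\}$, all independent. Let $\mathcal E$ be the event that $Z_1,\dots,Z_\xi\le J$ and $Z_1+\dots+Z_\xi>J$. There is an absolute constant $c_0>0$ such that*

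$$q(\phi\circ K)=1-\phi(1-q)+\mathbb P(\mathcal E),\qquad\Phi(\phi\circ K)\ge\phi'(1-q-t/\Lambda)\,\Phi(K)+c_0\mathbb P(\mathcal E),$$

*where the product is read as $0$ if $q=0$. If $t>0$, then also $\mathbb P(\mathcal E)\ge c_0t^\beta e^{-20q/t}$.*

*Proof.* Write $S_i=Z_1+\dots+Z_i$, so that $S_\xi$ has pgf $\phi\circ K$. The event $\{S_\xi>J\}$ is the disjoint union of $\mathcal E$ and the event that some summand exceeds $J$. This gives the identity.

Put $y=\mathbb E[e^{-Z_1/(\Lambda J)};Z_1\le J]\ge1-q-t/\Lambda$. The second event contributes $\phi(y+\Phi(K))-\phi(y)\ge\phi'(y)\Phi(K)$ to $\Phi(\phi\circ K)$.

It remains to prove $\mathbb E[e^{-S_\xi/J};\mathcal E]\ge c_0\mathbb P(\mathcal E)$ and the last claim. We may assume $t>0$, as otherwise $\mathcal E$ is null. Let $\widetilde{\mathbb P}$ be the law under which every $Z_i$ is conditioned to be at most $J$. Then $Z_i/J$ has mean $\tilde t=t/(1-q)\in[t,1]$.

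Let $I=\min\{i:S_i>J\}$. Since $S_I\le2J$, Wald's identity gives $\widetilde{\mathbb E}I\le2/\tilde t$. Thus $i_0=\lceil4/\tilde t\rceil\le5/\tilde t$ satisfies $\widetilde{\mathbb P}(I\le i_0)\ge1/2$. With $\pi_i=\mathbb P(\xi=i)(1-q)^i$,

$$\mathbb P(\mathcal E)=\sum_i\pi_i\widetilde{\mathbb P}(I\le i)\ \ge\ \frac12\sum_{i=i_0}^{2i_0}\pi_i\ \ge\ c\,i_0^{-\beta}e^{-4qi_0}\ \ge\ c\,t^\beta e^{-20q/t}.$$

By (5), $\sum_{i>2i_0}\pi_i\le C\sum_{i=i_0}^{2i_0}\pi_i$. So the indices $i\le2i_0$ carry a constant fraction of $\mathbb P(\mathcal E)$. For these indices, the strong Markov property at $I$ and Jensen's inequality give

$$\widetilde{\mathbb E}[e^{-S_i/J};I\le i]\ge e^{-2-i\tilde t}\,\widetilde{\mathbb P}(I\le i)\ge e^{-12}\,\widetilde{\mathbb P}(I\le i).$$

Multiply by $\pi_i$ and sum. ∎

The next lemma is the central step. With a large absolute constant $C_0\ge4$, it uses the parameters

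$$\Lambda=\log(eL),\qquad J\ge C_0\Lambda^2,\qquad q_*=(\sqrt J+L)^{-2}.\tag{8}$$

**Lemma 2.** *Assume (8). Every block $\ell$ of a network of depth at most $L$ satisfies*

$$\Phi(K_\ell)\ge c\,q(K_\ell)\sqrt{J\max\{q(K_\ell),q_*\}}.$$

*Proof.* For a small absolute constant $c_1\le c_0/6$, put

$$G(q)=c_1q\,\big(J\max\{q,q_*\}\big)^{1/2+1/\Lambda},\qquad\omega=1-\sqrt{2q_*}.$$

On $[0,1/J]$, the function $G$ is increasing, convex and $3c_1$-Lipschitz, and $G(q)\le c_1q$. We claim that, for $0<\theta\le1$ and every pgf $K$ with mean at most $1$,

$$\Phi(K)\ge\theta\,G(q(K))\quad\Longrightarrow\quad\Phi(\hat\sigma\circ K)\ge\omega\theta\,G(q(\hat\sigma\circ K)).\tag{9}$$

By Lemma 1, $G(q(\hat\sigma\circ K))\le G(\psi(q))+\frac{c_0}2\mathbb P(\mathcal E)$. It therefore suffices to show

$$\theta\,G(q)\,\psi'(q+t/\Lambda)+\tfrac{c_0}2\mathbb P(\mathcal E)\ \ge\ \omega\theta\,G(\psi(q)).\tag{10}$$

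*Case 1: $t>q$.* By (6), $\psi'(q+t/\Lambda)\ge1-\sqrt t$. The left side of (10) is at least

$$\theta G(q)-c_1t^{3/2}+\tfrac12c_0^2e^{-20}t^{3/2}.$$

For small $c_1$ this is at least $\theta G(q)\ge\theta G(\psi(q))$.

*Case 2: $t\le q$ and $\psi(q)<q_*$.* Then $q\le2q_*$, so $\psi'(q+t/\Lambda)\ge1-\sqrt q\ge\omega$. This gives (10).

*Case 3: $t\le q$ and $\psi(q)\ge q_*$.* Put $\eta=\sqrt{2q}/\pi\le1/(\sqrt{C_0}\Lambda)$. By (7),

$$\log\psi'(q+t/\Lambda)\ge-\eta\Big(1+\frac1{2\Lambda}\Big)-C\eta^2,$$

$$\log\frac{G(\psi(q))}{G(q)}=\Big(\frac32+\frac1\Lambda\Big)\log\frac{\psi(q)}q\le-\eta\Big(1+\frac2{3\Lambda}\Big)+C\eta^2.$$

The first quantity exceeds the second by at least $\eta/(6\Lambda)-2C\eta^2$, which is nonnegative for large $C_0$. This proves (10), and hence (9).

The pgfs $1$ and $\rho$ have $q=\Phi=0$. By Jensen's inequality, the property $\Phi\ge\theta G(q)$ is preserved under convex combinations. Induction on the length of the longest chain below $\ell$, using (1) and (9), gives $\Phi(K_\ell)\ge\omega^LG(q(K_\ell))$.

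Finally, $\sqrt{2q_*}\le\min\{1/2,\sqrt2/L\}$ gives $\omega^L\ge e^{-3}$, and $(Jq_*)^{1/\Lambda}\ge(1+L)^{-2/\Lambda}\ge e^{-2}$. ∎

Write $F_\ell=\hat\sigma'\circ K_\ell$ and $\vartheta_\ell=\sqrt{q(K_\ell)+t(K_\ell)}\le J^{-1/2}$.

**Lemma 3.** *We always have $q(F_\ell)\ge c\vartheta_\ell$. Under the assumptions of Lemma 2,*

$$\Phi(F_\ell)\ge c\sqrt J\,\vartheta_\ell\max\{\vartheta_\ell,\sqrt{q_*}\}.$$

*Proof.* Write $q,t$ for $q(K_\ell),t(K_\ell)$, and assume $\vartheta_\ell>0$. If $t\ge q$, Lemma 1 gives $q(F_\ell)\ge\Phi(F_\ell)\ge c\sqrt t\ge c\vartheta_\ell$. This suffices, because $\sqrt J\max\{\vartheta_\ell,\sqrt{q_*}\}\le1$.

If $t<q$, then $q\asymp\vartheta_\ell^2$. Lemma 1 and (6) give $q(F_\ell)\ge1-\psi'(q)\ge c\sqrt q$. Since $\hat\sigma''(\rho)=1/(\pi\sqrt{1-\rho^2})$, Lemma 1 also gives $\Phi(F_\ell)\ge\hat\sigma''(1-2q)\Phi(K_\ell)\ge c\,\Phi(K_\ell)/\sqrt q$. Now apply Lemma 2. ∎

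**Lemma 4.** *Every network satisfies $q(\Omega)\ge cM/\sqrt J$. Under the assumptions of Lemma 2, $\Phi(\Omega)\ge cM/(\sqrt J+L)$.*

*Proof.* Start at $N+1$ and move from $\ell$ to $j$ with probability $w_{\ell j}$, until reaching $0$ or $-1$. Let $\ell_1,\dots,\ell_R$ be the blocks visited. Unrolling (1) gives $\Omega=\mathbb E\,\Xi$, where

$$\Xi=\sum_{r=1}^R\Big[K_{\ell_r}\prod_{i\le r}F_{\ell_i}+\tau\hat\sigma(K_{\ell_r})\prod_{i<r}F_{\ell_i}\Big].\tag{11}$$

By linearity it suffices to prove both bounds for a fixed path, with $M_\Xi=\Xi(1)-\Xi(0)$ in place of $M$. We abbreviate the subscript $\ell_i$ to $i$, and put $\Delta_r=\sum_{i\le r}\vartheta_i$ and $Q_r=K_r\prod_{i\le r}F_i$.

We have $1-K_i(0)\le\min\{1,J\vartheta_i^2\}$. By (6), each of $1-K_i(0)$, $1-\hat\sigma(K_i(0))$ and $1-F_i(0)$ is then at most $\sqrt J\vartheta_i$. Hence

$$M_\Xi\le4\sum_{r=1}^R\min\{1,\sqrt J\Delta_r\}.\tag{12}$$

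The product $Q_r$ is the pgf of a sum of independent variables, and the sum exceeds $J$ whenever one summand does. So $q(Q_r)\ge1-\prod_{i\le r}(1-q(F_i))\ge c\min\{1,\Delta_r\}$. Together with (12), this proves the first bound.

For the second, let $\zeta=e^{-1/(\Lambda J)}$. Then $K_i(\zeta)\ge1-\vartheta_i^2\ge1/2$ and $F_i(\zeta)\ge1-\vartheta_i\ge e^{-2\vartheta_i}$. Whenever $\Delta_r\le1$, the same observation gives

$$\begin{aligned}\Phi(Q_r)&\ge K_r(\zeta)\Big[\prod_{i\le r}F_i(\zeta)-\prod_{i\le r}\big(F_i(\zeta)-\Phi(F_i)\big)\Big]\\&\ge c\Big[1-\prod_{i\le r}(1-\Phi(F_i))\Big]\ \ge\ c\sum_{i\le r}\sqrt J\,\vartheta_i\max\{\vartheta_i,\sqrt{q_*}\}.\end{aligned}\tag{13}$$

The last step uses Lemma 3 and the fact that the final sum is at most $\Delta_r\le1$.

If $\Delta_R\le1$, then (12) and (13) give $\Phi(\Xi)\ge c\sqrt{q_*}\sum_r\sqrt J\Delta_r\ge c\sqrt{q_*}M_\Xi$.

Otherwise, let $h$ be the last index with $\Delta_h\le1$. Since $\vartheta_i\le1/2$, we have $\Delta_h\ge1/2$. By (13) and the Cauchy–Schwarz inequality,

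$$\Phi(\Xi)\ge c\sqrt J\sum_{i\le h}(h-i+1)\vartheta_i^2\ge\frac{c\sqrt J\,\Delta_h^2}{\sum_{i\le h}1/i}\ge\frac{c\sqrt J}{\Lambda}\ge c.$$

Since $M_\Xi\le2L$, this is again at least $c\sqrt{q_*}M_\Xi$. ∎

### A.3 Proof of Theorem 1

Suppose $J\ge(k+1)^2$. Every $j>J$ has the parity of $k$ or of $k+1$. By (2) and the inequality $e^{-u}\le Cu^{-d/2}$,

$$\mu_k+\mu_{k+1}\ge c\sum_{j>J}a_jj^{-d/2}\ge c(\Lambda J)^{-d/2}\Phi(\Omega).\tag{14}$$

Take $\Lambda=\log(eL)$ and $J=\lceil C_0\Lambda^2\rceil(k+1)^2$. Lemma 4 gives the first claim.

For a scaled ResNet, take $\Lambda=1$ and $J=(k+1)^2$. After rescaling, $w_{\ell0}=(1+L^{-2\gamma})^{-(\ell-1)}\ge1/e$. Hence $t(K_\ell)\ge1/(eJ)\ge q(K_\ell)/e$, and Lemma 1 gives $\Phi(F_\ell)\ge c/\sqrt J$. The term $r=1$ of (11) then yields $\Phi(\Omega)\ge c\,\mathbb P(R\ge1)/\sqrt J$.

The path stops with probability at least $1/e$ at each step, so $M\le2\,\mathbb ER\le2e\,\mathbb P(R\ge1)$. Now apply (14). ∎

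## B Proofs of Theorem 2 and Proposition 1

### B.1 Notation and Main Idea

Let $\kappa_h$ be the $h$-fold iterate of $\hat\sigma$, so that $\kappa_h'=\prod_{j<h}\hat\sigma'(\kappa_j)$. Put $\delta_h=1-\kappa_h(0)$. The NTK of a chain of $h$ blocks is

$$T_h=\sum_{i=0}^{h-1}\Big[\kappa_i\prod_{j=i}^{h-1}\hat\sigma'(\kappa_j)+\tau\kappa_{i+1}\prod_{j=i+1}^{h-1}\hat\sigma'(\kappa_j)\Big].\tag{15}$$

We give the two routes from the input separate variables: $y$ for the skip connection and $z$ for the first $H$ blocks. By (1) and (3), $\Omega(\rho)=\Psi(\rho,\rho)$, where

$$\Psi(y,z)=T_{3H}(X)+\kappa_{3H}'(X)\frac{T_H(z)}{4k^2},\qquad X=X(y,z)=1-\frac{1-y}{4H^2}-\frac{1-\kappa_H(z)}{4k^2}.$$

The power series $\Psi$ has nonnegative coefficients, and $\Omega(1)=(1+\tau)H(3+\frac1{4k^2})\in[3H,7H]$. We will show that the terms without $z$ decay geometrically, while the terms with $z$ are small away from the diagonal.

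### B.2 A Lemma on Chains

**Lemma 5.** *For integers $h,r\ge0$ and $z\in[0,1)$:*

*(a) $\delta_h\asymp(1+h)^{-2}$ and $\sqrt{\delta_h}-\sqrt{\delta_{h+1}}\le C(1+h)^{-2}$.*

*(b) $\kappa_h''(z)\le h(1-z)^{-1/2}$ and $T_h'(z)\le2h(h+1)(1-z)^{-1/2}$.*

*(c) If $z\le\kappa_r(0)$, then $T_h(z)-T_h(0)\le2\min\{h,r\}$.*

*Proof.* (a) By (6), $u-\psi(u)\asymp u^{3/2}$ and $\psi(u)\asymp u$. Since $\delta_{h+1}=\psi(\delta_h)$, we get $\delta_{h+1}^{-1/2}-\delta_h^{-1/2}\asymp1$. Both claims follow.

(b) Convexity gives $1-\kappa_j(z)\ge\kappa_j'(z)(1-z)$, and $\kappa_j'\le1$. So the derivative of $\hat\sigma'(\kappa_j)$ is at most $\kappa_j'/\sqrt{1-\kappa_j}\le(1-z)^{-1/2}$. The derivative of $\kappa_j$ obeys the same bound. All factors in $\kappa_h'$ and in (15) lie in $[0,1]$, so the product rule gives the claim.

(c) On $[0,1]$ we have $0\le T_{h+1}\le T_h+2$ and $T_{h+r}=T_h(\kappa_r)+\kappa_h'(\kappa_r)T_r$. Thus $T_h(z)\le T_{h+r}(0)\le T_h(0)+2r$. Also $T_h(z)\le2h$. ∎

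### B.3 Proof of Theorem 2

**Step 1. Low frequencies.** Let $H<\ell\le4H$. Since $\hat\sigma(\rho)\ge\rho$,

$$1-K_\ell(\rho)\le\frac{1-\rho}{4H^2}+\frac{\delta_H}{4k^2}\qquad(0\le\rho\le1).\tag{16}$$

In particular $1-K_\ell(0)\le\min\{1/2,C/H^2\}$, and (6) gives $F_\ell(0)\ge e^{-C/H}$. Any product of at most $3H$ of the numbers $F_\ell(0)$ is therefore at least $c$. By the chain rule,

$$K_\ell'(0)\ge c/H^2,\qquad F_\ell'(0)=\hat\sigma''(K_\ell(0))K_\ell'(0)\ge c/H.$$

It follows that $\prod_{i=2H+1}^{3H}F_i\succeq c(1+\rho)$. Hence

$$\Omega\ \succeq\sum_{\ell=H+1}^{2H}K_\ell\prod_{i=\ell}^{4H}F_i\ \succeq\ cH(1+\rho)\,Q,\qquad Q=\sum_{i=3H+1}^{4H}\big(F_i-F_i(0)\big).$$

Fix $l\le k$, and take $\Lambda=1$ and $J=(l+2)^2\le9k^2$. For $i>H$ we have $t(K_i)\ge K_i'(0)/J\ge c/(H^2J)$. By (16),

$$q(K_i)\le C\big(1-K_i(e^{-1/J})\big)\le C/(H^2J).$$

Lemma 1 gives $\Phi(F_i)\ge c/(H\sqrt J)$, and so $\Phi(Q)\ge c/\sqrt J$. The factor $1+\rho$ supplies both parities. As in (14), we conclude that $\mu_l\ge cHJ^{-d/2}\Phi(Q)\ge cH(1+l)^{-d-1}$. Divide by $\Omega(1)\le7H$.

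**Step 2. Terms containing $z$.** Let $z\in[0,1)$. By Lemma 5(a), there is an integer $r\le C(1-z)^{-1/2}$ with $z\le\kappa_r(0)$. Then

$$\sqrt{1-X(1,0)}-\sqrt{1-X(1,z)}\le\frac{\sqrt{\delta_H}-\sqrt{\delta_{H+r}}}{2k}\le\frac{C\min\{H,r\}}{kH^2}.$$

By Lemma 5(b) and $T_H\le2H$, changing $X$ from $X(1,0)$ to $X(1,z)$ changes $\Psi$ by at most $CH^2$ times this quantity. By Lemma 5(c), changing $T_H(0)$ to $T_H(z)$ adds at most $\min\{H,r\}/k^2$. Therefore

$$\Psi(1,z)-\Psi(1,0)\le\frac Ck\min\{H,(1-z)^{-1/2}\}.\tag{17}$$

**Step 3. Terms without $z$.** Let $y_0=1+H^2\delta_H/k^2\ge1+c/k^2$. Then $X(y_0,0)=1$. All coefficients are nonnegative, so the series $\Psi(y,0)$ converges at $y_0$, with value at most $7H$. Take $J=\lceil Ck^2\log(k+L)\rceil$ with $C$ large. The coefficients of $\Psi(y,0)$ of degree above $J$ then sum to at most $7Hy_0^{-J}\le1/k$.

Let $\Omega_{>J}=\sum_{j>J}a_j\rho^j$. Combining this with Step 2, $\Omega_{>J}(z)$ obeys the bound in (17) for $z\in[0,1)$. Since $|\Omega_{>J}(\rho)|\le|\rho|^{J/2}\,\Omega_{>J}(|\rho|^{1/2})$,

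$$|\Omega_{>J}(\rho)|\le\frac Ck\,|\rho|^{J/2}\min\{H,(1-|\rho|)^{-1/2}\}.$$

Substituting $|\rho|=\cos\theta$ and using $J\ge k^2$ gives

$$\|\Omega_{>J}\|^2_{\nu\otimes\nu}\le\frac C{k^2}\int_0^{\pi/2}e^{-k^2\theta^2/2}\min\{H,\theta^{-1}\}^2\theta^{d-1}d\theta\le\frac C{k^d}\min\Big\{\frac{H^2}{k^2},\log(eH)\Big\}.\tag{18}$$

The logarithm is needed only for $d=2$.

**Step 4. Polynomial approximation.** We use the standard approximation of monomials [23]. If $S_j$ is a sum of $j$ independent random signs, then $\cos^j\theta=\mathbb E\cos(S_j\theta)$. Each $\cos(i\theta)$ is a polynomial of degree $|i|$ in $\cos\theta$. By Hoeffding's inequality, every $\rho^j$ with $j\le J$ is uniformly within $2e^{-k_1^2/(2J)}$ of a polynomial of degree at most $k_1$. For a large enough constant in $k_1$, this error is at most $(k+L)^{-d-2}$.

The sum $\sum_{l>k_1}D_l\bar\mu_l^2$ is the squared $L^2(\nu\otimes\nu)$ distance from $\overline\Omega$ to such polynomials. Dividing (18) by $\Omega(1)^2\ge9H^2$ completes the proof. ∎

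### B.4 Proof of Proposition 1

The small-angle asymptotics used here are standard; see [1, 4, 12]. Let $b_0=\sqrt2/(3\pi)$. By (7),

$$\psi(u)^{-1/2}=u^{-1/2}+b_0+O(\sqrt u),\qquad\log\psi'(u)=-3b_0\sqrt u+O(u).$$

For fixed $\rho<1$, the first expansion gives $1-\kappa_H(\rho)\sim(b_0H)^{-2}$. So $X=X(\rho,\rho)$ satisfies $3b_0H\sqrt{1-X}\to r$. Summing the expansions over the last $3H$ blocks gives, uniformly in $\theta=i/(3H)\in[0,1]$,

$$3b_0H\sqrt{1-\kappa_i(X)}=\frac r{1+r\theta}+o(1),\qquad\prod_{j=i}^{3H-1}\hat\sigma'(\kappa_j(X))=\Big(\frac{1+r\theta}{1+r}\Big)^3+o(1).$$

Thus $\kappa'_{3H}(X)\to(1+r)^{-3}$, and (15) yields

$$\frac{T_{3H}(X)}{3H(1+\tau)}\to\int_0^1\Big(\frac{1+r\theta}{1+r}\Big)^3d\theta=\frac14\sum_{i=0}^3(1+r)^{-i}.$$

For $\tau=0$, Theorem 5 of [1] gives $T_H(\rho)/H\to1/4$. The two sums in (15) differ by at most $2$ when $\tau=1$, so $T_H(\rho)/((1+\tau)H)\to1/4$ in both cases. Substitute these limits into $\Psi$ and divide by $\Omega(1)$. ∎

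## C Proofs of Theorems 3 and 4

### C.1 Notation

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Omega$, and let $\Omega_x=\Omega(x,\cdot)$. Put

$$\Sigma=\mathbb E_{x\sim P}[\Omega_x\otimes\Omega_x],\qquad\widehat\Sigma=\frac1n\sum_i\Omega_{x_i}\otimes\Omega_{x_i},\qquad\|y\|_n^2=\frac1n\sum_iy_i^2.$$

Then $\hat f=g(\widehat\Sigma)\frac1n\sum_iy_i\Omega_{x_i}$. If $\lambda>0$, condition (4) gives $ug(u)^2\le1/\lambda$, so for every label vector

$$\|\hat f\|_{\mathcal H}^2\le\|y\|_n^2/\lambda.\tag{19}$$

Given the inputs, the noise contributes the following variance to the risk:

$$\mathcal V(g)=\frac1{n^2}\int\|g(\widetilde\Omega/n)\Omega(x,X)^\top\|^2dP(x)=\frac1n\operatorname{Tr}\big[\Sigma\,\widehat\Sigma\,g(\widehat\Sigma)^2\big].\tag{20}$$

### C.2 Lemmas

**Lemma 6.** *Let $\lambda>0$ and $1\le U\le n/(72\log n)$. Suppose $\|h\|_\infty^2\le U(\|h\|_P^2+\lambda\|h\|_{\mathcal H}^2)$ for all $h\in\mathcal H$. With probability at least $1-n^{-2}$,*

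$$\tfrac12(\Sigma+\lambda)\preceq\widehat\Sigma+\lambda\preceq\tfrac32(\Sigma+\lambda).\tag{21}$$

*Proof.* We use Bernstein's inequality in the form of [24, Theorem 7.7.1], which extends to Hilbert spaces by finite-dimensional projection [25]. Let $Y_i$ be independent, centered and self-adjoint, with $\|Y_i\|\le U$ and $\sum_i\mathbb EY_i^2\preceq V$. For $u\ge\sqrt{\|V\|}+U/3$, it states that

$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|>u\Big)\le\frac{8\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+Uu/3}\Big).$$

Let $\varphi_i=(\Sigma+\lambda)^{-1/2}\Omega_{x_i}$. The hypothesis says that $\|\varphi_i\|^2\le U$. Put $Q=\mathbb E[\varphi_i\otimes\varphi_i]\preceq I$ and $Y_i=\varphi_i\otimes\varphi_i-Q$. Take $V=nU(Q+E)$, where $E$ is any rank-one orthogonal projection. Then $nU\le\|V\|\le2nU$ and $\operatorname{Tr}V\le2nU^2$. At $u=n/2$, the bound is at most $16Ue^{-n/(18U)}\le n^{-2}$. ∎

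Put $C_1=4/\operatorname{Var}_\nu(f_\star)\ge4$.

**Lemma 7.** *Let $f_*=f_\star$ and $P=(1-p)P_0+p\nu$, where $P_0$ is supported on $\{x^{(1)}\le0\}$ and $144(\log n)/n\le p\le1/2$. Suppose that $M=0$, or that $\Sigma$ has at least $N_0$ eigenvalues of size at least $3C_1pM$. Then every admissible filter has $\mathcal R\ge c\min\{p,N_0/n\}$.*

*Proof.* If $M=0$, then $\hat f$ is constant and $\mathcal R\ge p\operatorname{Var}_\nu(f_\star)$. Otherwise put $\lambda_0=C_1pM$. The kernel $\Omega$ is the sum of the constant kernel $\Omega(0)$ and a positive semidefinite kernel with diagonal $M$. So every $h\in\mathcal H$ can be written as

$$h=h_0+h_1,\qquad h_0\text{ constant},\qquad\|h_1\|_\infty\le\sqrt M\|h\|_{\mathcal H}.\tag{22}$$

*Case 1: $\lambda\ge\lambda_0$.* Let $h$ be the conditional mean of $\hat f$ given the inputs. It is the estimator computed from noiseless labels. By (19) and (22), $\mathbb E\|h_1\|_\infty^2\le M\|f_\star\|_P^2/\lambda_0\le1/C_1$. Hence

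$$\mathcal R\ge p\,\mathbb E\|h-f_\star\|_\nu^2\ge p\Big(\tfrac12\operatorname{Var}_\nu(f_\star)-\mathbb E\|h_1\|_\infty^2\Big)\ge p/C_1.$$

*Case 2: $\lambda<\lambda_0$.* Now $g(u)\ge1/(u+\lambda_0)$. By (20), $\mathcal V(g)$ is at least the variance of ridge regression with parameter $\lambda_0$. We borrow this comparison from [21].

By (22), $\|h\|_\infty\le\|h\|_P+2\sqrt M\|h\|_{\mathcal H}$ for every $h\in\mathcal H$. So Lemma 6 applies at $\lambda_0$, with $U=1+4M/\lambda_0\le2/p$.

On the event (21), the left inequality shows that $\widehat\Sigma$ has at least $N_0$ eigenvalues $\hat\xi_i\ge\lambda_0$. For the corresponding unit eigenvectors $e_i$, the right inequality gives $\langle e_i,\Sigma e_i\rangle\ge\frac23\hat\xi_i-\frac13\lambda_0\ge\hat\xi_i/3$. Therefore

$$\mathcal V(g)\ge\frac1n\sum_{i\le N_0}\frac{\hat\xi_i^2}{3(\hat\xi_i+\lambda_0)^2}\ge\frac{N_0}{12n}.$$

Taking expectations finishes the proof. ∎

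### C.3 Proof of Theorem 4

**Parts (a) and (b).** Let $P_0$ be uniform on $\{x^{(1)}\le0\}$, so that $P\le2\nu$. We may assume $M>0$. Given $k$, choose $k'\in\{k,k+1\}$ with the larger eigenvalue.

The harmonics of degrees $k',k'-2,\dots$ span a space of dimension at least $ck^d$. For $h$ in this space, $h^2$ is even. By (2), $\|h\|_P^2=\|h\|_\nu^2\ge\mu_{k'}\|h\|_{\mathcal H}^2$. Thus $\Sigma$ has at least $ck^d$ eigenvalues of size at least $\mu_{k'}$.

For (a), write $\epsilon=\epsilon(n,L)$ and take $k=\lceil(n\epsilon)^{1/d}\rceil$. Since $L\le n^a$, the quantity $n\epsilon$ is at least a fixed positive power of $n$. The two bounds defining $\epsilon$ give

$$k^dL\le Cn\epsilon L\le C/\epsilon,\qquad k^{d+1}\le C(n\epsilon)^{(d+1)/d}\le C/\epsilon.$$

By Theorem 1, $\mu_{k'}\ge3C_1pM$ for $p=c\epsilon/\log^{3d/2+1}(eL)$. This value of $p$ does not depend on the network, and it lies in the range of Lemma 7 for $n\ge C$. Since $k^d/n\ge\epsilon$, that lemma proves (a).

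For (b), take $k=\lceil n^{1/(2d+1)}\rceil$ and $p=ck^{-d-1}$, and use the second claim of Theorem 1.

**Part (c).** Again let $k=\lceil n^{1/(2d+1)}\rceil$. Let $P_0$ be uniform on a maximal $(1/k)$-separated subset of the cap $\{x^{(1)}\le-1/\sqrt2\}$. This set has $N_0\asymp k^d$ points, and their inner products are nonnegative.

Take $J=\lceil Ck^2\rceil$ with $C$ large. For $j>J$, each row of the Gram matrix of $\rho^j$ on this set has off-diagonal sum at most

$$\sum_{r\ge1}C'(r+1)^de^{-Jr^2/(2k^2)}\le\tfrac12,$$

where $C'$ is a packing constant depending only on $d$. By diagonal dominance and Lemma 4, the Gram matrix of $\Omega$ is at least $\frac12q(\Omega)I\succeq(cM/k)I$. Hence $\Sigma$ has $N_0$ eigenvalues of size at least $cMk^{-d-1}$. Apply Lemma 7 with $p=ck^{-d-1}$ for a small enough $c$. ∎

### C.4 Proof of Theorem 3

**Lower bound.** Under $P=\nu$, every estimator has worst-case risk at least $cn^{-2s/(2s+d)}$ on the unit ball of $H^s$. This classical bound follows from Assouad's lemma [26], applied to the functions with coefficients $\pm cn^{-1/2}$ on all harmonics of degree at most $n^{1/(2s+d)}$.

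Let $a=(2s-d)/(2s+d)$. If $L>n^a$, then $\epsilon(n,L)\le n^{-2s/(2s+d)}$, and the classical bound suffices. If $L\le n^a$, combine it with Theorem 4(a).

**Upper bound.** Replacing $L$ by $4\lfloor\min\{L,n\}/4\rfloor$ changes the claimed rate by at most a constant factor. So assume $L=4H\le n$. Set

$$\lambda=\epsilon(n,L)+n^{-2s/(2s+d)},\qquad k=\lceil(n\lambda)^{1/d}\rceil.$$

We have $\lambda\ge n^{-2s/(2s+d)}$, and either $\lambda\ge(nL)^{-1/2}$ or $\lambda\ge n^{-(d+1)/(2d+1)}$. It follows that

$$k^d/n\le C\lambda,\qquad k^{-2s}\le\lambda,\qquad k^{-d}/(k+L)\le\lambda.\tag{23}$$

Use the one-skip network with parameters $H,k$. Rescaling the kernel only rescales $\lambda$, so we work with $\overline\Omega$. Let $g$ be any filter satisfying (4) with this $\lambda$. Lemma 6 applies with $U=1/\lambda$ for $n\ge C$. Let $\mathcal G$ be the event (21).

Since $s>d/2$, we have $\|f_*\|_\infty\le C$. By (19) and $\|\hat f\|_\infty\le\|\hat f\|_{\mathcal H}$, the complement of $\mathcal G$ contributes at most $C/(\lambda n^2)\le C\lambda$ to the risk.

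Write $f_*=f_1+f_2$ with $f_1=\sum_{l\le k}\Pi_lf_*$. Theorem 2 and $2s\ge d+1$ give $\|f_1\|_{\mathcal H}^2\le C$. Also $\|f_2\|_P^2\le Bk^{-2s}\le B\lambda$. The estimator is linear in the labels, so we treat $f_1$, $f_2$ and the noise separately. On $\mathcal G$ we have $\|h\|_P^2\le2\|(\widehat\Sigma+\lambda)^{1/2}h\|_{\mathcal H}^2$ for all $h\in\mathcal H$.

*The part $f_1$.* By (4), $0\le1-ug(u)\le\lambda/(u+\lambda)$. Hence, on $\mathcal G$,

$$\|(I-g(\widehat\Sigma)\widehat\Sigma)f_1\|_P^2\le2\lambda\|f_1\|_{\mathcal H}^2\le C\lambda.$$

*The part $f_2$.* By (4), $u(u+\lambda)g(u)^2\le2$. On $\mathcal G$, the estimator with labels $f_2(x_i)$ therefore has squared $L^2(P)$ norm at most $4\|f_2\|_n^2$. This part contributes at most $C\|f_2\|_P^2\le C\lambda$.

*The noise.* Let $(\xi_i,e_i)$ be the eigenpairs of $\Sigma$. By (4), we always have $\widehat\Sigma g(\widehat\Sigma)^2\preceq\widehat\Sigma/\lambda^2$. On $\mathcal G$ we also have $\widehat\Sigma g(\widehat\Sigma)^2\preceq2(\widehat\Sigma+\lambda)^{-1}\preceq4(\Sigma+\lambda)^{-1}$. Evaluate the trace in (20) in the basis $e_i$, and use $\mathbb E\widehat\Sigma=\Sigma$. This gives

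$$\mathbb E[\mathcal V(g);\mathcal G]\le\frac1n\sum_i\min\{4,\xi_i^2/\lambda^2\}.$$

Since $P\le B\nu$, the ordered eigenvalues $\xi_i$ are at most $B$ times their counterparts under $\nu$. By Theorem 2 and (23),

$$\mathbb E[\mathcal V(g);\mathcal G]\le\frac Cn\Big(k_1^d+\frac{\log(eL)}{\lambda^2k^d(k+L)^2}\Big)\le\frac{Ck^d(\log n)^d}n\le C\lambda(\log n)^d.$$

Adding the contributions gives $\mathcal R\le C\lambda(\log n)^d$. ∎
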